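# A universal proportion of spurious minima in the eigen-problem for Gaussian symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real eigenvectors of a symmetric tensor are the global minima of a least-squares residual on the unit sphere. This residual may also have spurious local minima, which are not eigenvectors and can trap descent methods. In this paper we count them for the orthogonally invariant Gaussian tensor of fixed order $m\ge3$ and growing dimension $n$. We prove that the expected number of spurious minima, divided by the expected number of real eigenvectors, converges to a finite constant $\kappa>0.3$ that does not depend on $m$. When the tensor is scaled to have spectral norm of order one, the expected count is carried by residuals of order $n^{-3/2}$, whose limiting distribution we derive. With high probability, the residual is $O(n^{-3/4})$ at every local minimum whose Rayleigh quotient is, in absolute value, a fixed distance below the stability threshold of the power method. Just above this threshold, the expected number of minima with residual of order one is exponentially large.

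## 1 Introduction

Real eigenpairs of a symmetric tensor are the critical points of a homogeneous polynomial on the unit sphere. Shifted power methods [12] converge to its local maxima and minima. To reach the saddles as well, Jaffe, Weiss and Nadler [10] developed the Newton correction method (NCM) and proved its local quadratic convergence.

In their discussion, they interpret NCM as a Gauss–Newton method for the squared residual $f=\frac12\|\boldsymbol g\|^2$ of the eigenvector equation, and suggest Levenberg–Marquardt regularization as a route to global convergence. They also point out an obstacle: $f$ may have local minima that are not eigenvectors. They display one for a $3\times3\times3\times3$ tensor. This raises the question studied here. *In high dimension, how many such minima are there for each real eigenvector, and how far are they from solving the eigen-problem?*

The eigenvectors themselves are well understood on average. For Gaussian tensors, their expected number was studied by Auffinger, Ben Arous and Černý [2], Fyodorov [8] and Breiding [5]. It grows like $\sqrt n\,(m-1)^{n/2}$.

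Much less is known about the other minima of $f$. They appear in the study of glasses, where saddles of an energy are sought by minimizing its squared gradient [1]. Doye and Wales [6] noted that at such a minimum the gradient lies in the kernel of the Hessian. In their simulations of a Lennard-Jones liquid, more than 90% of the runs ended at such points. Frye et al. [7] observed a related effect in neural networks.

Analytical work has concerned other least-squares problems. Fyodorov and Tublin [9] counted stationary points for random linear equations on the sphere. Kent-Dobias [11] studied sums of squares of independent Gaussian polynomials at exponential accuracy, by methods of statistical physics. Montanari and Subag [15] used directions of negative curvature to minimize such sums when there are fewer equations than unknowns. These results do not cover the eigen-problem, whose equations are nonlinear, dependent, and as many as the unknowns.

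In this work we determine the expected number of spurious minima up to a factor $1+o(1)$. After the definitions in Section 2, we derive an exact formula for this number in Section 3. In Section 4 we show that it is asymptotic to $\kappa$ times the expected number of real eigenvectors. The constant $\kappa$ is the same for every order $m\ge3$ and every eigenvalue window strictly below the stability threshold. We also find the distribution of the residuals and bound the largest one in such a window. Section 5 shows that the expected counts behave differently above the threshold. Section 6 discusses the scope of the results, and the appendices contain the proofs.

**Notation.** The unit sphere of $\mathbb R^n$ is $S_{n-1}$, and we set $N=n-1$ and $M=n-2$. For a symmetric matrix $B$, $\det_+B$ equals $\det B$ if $B\succeq0$ and zero otherwise. A GOE matrix of variance $v$ is symmetric with independent centered Gaussian entries, of variance $v$ above the diagonal and $2v$ on it. A *bulk interval* is a compact interval $J\subset(-2,2)$ of positive length, and $\omega=\omega(\lambda)=\sqrt{1-\lambda^2/4}$. Positive constants $c,C$ may depend on $m$ and $J$ and may change from line to line.

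## 2 The residual of the symmetric tensor eigen-problem

Let $\mathcal T$ be a real symmetric tensor of order $m$ and dimension $n$. Following [10], for $\boldsymbol x\in S_{n-1}$ define
$$
\mu(\boldsymbol x)=\mathcal T(\boldsymbol x,\dots,\boldsymbol x),\qquad 
\boldsymbol g(\boldsymbol x)=\mathcal T(I,\boldsymbol x,\dots,\boldsymbol x)-\mu(\boldsymbol x)\boldsymbol x,\qquad 
f=\tfrac12\|\boldsymbol g\|^2 .
$$
We call $\mu$ the Rayleigh quotient and $\|\boldsymbol g\|$ the residual. The pair $(\boldsymbol x,\mu(\boldsymbol x))$ is a real eigenpair exactly when $\boldsymbol g(\boldsymbol x)=0$.

**Definition 1.** A *spurious minimum* is a local minimum of $f$ on $S_{n-1}$ at which $\boldsymbol g\neq0$.

On the tangent space $\boldsymbol x^\perp$, which contains $\boldsymbol g$, consider the forms
$$
W=(m-1)\mathcal T(\cdot,\cdot,\boldsymbol x,\dots,\boldsymbol x),\qquad 
K=(m-1)(m-2)\mathcal T(\cdot,\cdot,\cdot,\boldsymbol x,\dots,\boldsymbol x).
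$$
Then $H=W-\mu I$ is the projected Hessian of [10]. The next lemma is verified in Appendix A.

**Lemma 1.** *The gradient and Hessian of $f$ on the sphere are*
$$
\nabla f=H\boldsymbol g,\qquad 
\nabla^2f=H^2+K(\boldsymbol g,\cdot,\cdot)-(m-1)\|\boldsymbol g\|^2I-(2m-1)\boldsymbol g\boldsymbol g^T. \tag{1}
$$

For matrices $K=0$, so $\boldsymbol g^T\nabla^2f\,\boldsymbol g=-4\|\boldsymbol g\|^4$ at every critical point of $f$. Spurious minima therefore occur only for $m\ge3$.

**Gaussian tensors.** From now on $\mathcal T$ is the symmetrization of a tensor with i.i.d. centered Gaussian entries, as in [2, 5]. We scale it so that
$$
\mathbb E\,\mu(\boldsymbol x)\mu(\boldsymbol y)=\frac{m}{(m-1)N}(\boldsymbol x^T\boldsymbol y)^m. \tag{2}
$$
The spectral norm of $\mathcal T$ and the residual at a fixed point are then of order one. The value $2$ is the *stability threshold*: with high probability, all power-stable eigenpairs, namely those with definite $H$, satisfy $|\mu|\ge2-o(1)$ [2].

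## 3 Counting eigenvectors and spurious minima

Let $\mathcal E(J)$ and $\mathcal S(J)$ be the numbers of real eigenvectors and of spurious minima with $\mu\in J$. In both we count $\boldsymbol x$ and $-\boldsymbol x$ separately. Let $\mathcal S(J,A)$ count only those spurious minima whose *scaled residual*
$$
t=\sqrt{m-2}\;N^{3/2}\|\boldsymbol g\|
$$
belongs to $A\subset(0,\infty)$.

We first recall the formula for eigenvectors. Let $\rho_n$ be the mean eigenvalue density, of total mass $n$, of an $n\times n$ GOE matrix of variance $1/N$. In our scaling, the identity of [2, 8] reads
$$
\mathbb E\,\mathcal E(J)=\sqrt{\tfrac{8(m-1)}m}\int_Je^{N\Sigma(\lambda)}\rho_n(\lambda)\,d\lambda,
\qquad \Sigma(\lambda)=\tfrac12\log(m-1)-\tfrac{m-2}{4m}\lambda^2. \tag{3}
$$
It is classical that $\rho_n\sim N\omega/\pi$ uniformly on bulk intervals [14]. Note also that $\Sigma(2)=\operatorname{artanh}\frac{m-2}m-\frac{m-2}m>0$.

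The formula for spurious minima involves two independent random matrices. The first is an $M\times M$ GOE matrix $X$ of variance $1/N$. Given $\lambda$, let $\xi_1,\dots,\xi_M$ be the eigenvalues of $N(X-\lambda I)$, ordered by increasing absolute value. For $y\ge0$ put
$$
\Pi_y=\prod_j(\xi_j^2+y^2),
$$
and let $\mathbb P_y$ and $\mathbb E_y$ refer to the law of $X$ reweighted by $\Pi_y/\mathbb E\Pi_y$.

The second is a symmetric array $G=(G_{ij})_{i,j\ge0}$ of independent centered Gaussians. The variance is $6$ for $G_{00}$, it is $2$ for $G_{0j}$ and $G_{jj}$ with $j\ge1$, and it is $1$ otherwise. For $\theta\ge0$ and a finite nonnegative sequence $\boldsymbol b=(b_1,b_2,\dots)$, set $b_0=1$ and
$$
B(\boldsymbol b,\theta)=\operatorname{diag}(0,1,1,\dots)+\big(\sqrt{b_ib_j}\,G_{ij}\big)_{i,j\ge0}-\theta\operatorname{diag}\big(\tfrac{3m-2}{m-1},b_1,b_2,\dots\big).
$$
Finally, let $\Psi(\boldsymbol b,\theta)=\mathbb E\det_+B(\boldsymbol b,\theta)$.

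**Proposition 1.** *For $m,n\ge3$ and Borel sets $J\subset\mathbb R$ and $A\subset(0,\infty)$,*
$$
\mathbb E\,\mathcal S(J,A)=\sqrt{\tfrac{8(m-1)}m}\int_Je^{N\Sigma(\lambda)}\sigma_n(\lambda)\int_A\Phi_n(\lambda,t)\,dt\,d\lambda, \tag{4}
$$
*where, with $\theta=\frac{(m-1)t}{(m-2)N}$,*
$$
\sigma_n(\lambda)=\frac{N^Me^{-N\lambda^2/2}}{M!\sqrt{8\pi N}}\,\mathbb E\det(X-\lambda I)^2,\qquad 
\Phi_n(\lambda,t)=e^{-\theta t/(2N)}\,\mathbb E_0\Psi\big((t/\xi_j^2)_j,\theta\big).
$$

Appendix A contains the proof.

## 4 Spurious minima in high dimension

### 4.1 The number of spurious minima

Let $\mathrm{Sine}_1$ be the bulk limit of the GOE spectrum, scaled to intensity $1/\pi$. Condition it to have exactly two points in $[-\varepsilon,\varepsilon]$, delete these two points, and let $\varepsilon\to0$. By Lemma 3 below, this gives a point process $(\zeta_j)$ with $\sum\zeta_j^{-2}<\infty$. By Lemma 6, $\Psi$ extends continuously to summable sequences. We may therefore define
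$$
\Phi(t)=\mathbb E\,\Psi\big((t/\zeta_j^2)_j,0\big),\qquad \kappa=\frac13\int_0^\infty\Phi(t)\,dt. \tag{5}
$$
Neither quantity involves $m$. Our main result, proved in Appendix D, is the following.

**Theorem 1.** *The constant $\kappa$ satisfies $0.3<\kappa<\infty$. Fix $m\ge3$, let $\mathcal T$ be the Gaussian tensor (2), and let $J$ be either $\mathbb R$ or a bulk interval. Then*
$$
\lim_{n\to\infty}\frac{\mathbb E\,\mathcal S(J)}{\mathbb E\,\mathcal E(J)}=\kappa .
$$
*More precisely, with $\omega$ evaluated at the point of $J$ closest to zero, every Borel set $A\subset(0,\infty)$ satisfies*
$$
\lim_{n\to\infty}\frac{\mathbb E\,\mathcal S(J,A)}{\mathbb E\,\mathcal E(J)}=\frac13\int_A\omega^2\,\Phi(\omega^2t)\,dt. \tag{6}
$$

Together with (3), the theorem gives
$$
\mathbb E\,\mathcal S(\mathbb R)\sim\kappa\sqrt{\frac{32\,n}{\pi(m-2)}}\;(m-1)^{n/2}.
$$
Equation (6) explains the universality. The order and the eigenvalue window only rescale the residual, and this leaves the total mass unchanged.

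### 4.2 The size of the residual

By (6), the expected count is carried by residuals of order $n^{-3/2}$. Since the count is exponentially large, some minima could have much larger residuals. The next theorem, proved in Appendix C, controls them.

**Theorem 2.** *Fix $m\ge3$ and a bulk interval $J$, and let $\mathcal T$ be the Gaussian tensor (2). There are $c,C>0$ such that the following hold for all large $n$.*

*(i) For $\lambda\in J$ and $1\le t\le N^{3/2}$,*
$$e^{-Ct^{4/3}}\le\Phi_n(\lambda,t)\le Ce^{-ct^{4/3}}.$$

*(ii) With probability at least $1-e^{-n}$, every local minimum of $f$ with $\mu\in J$ has $\|\boldsymbol g\|\le Cn^{-3/4}$.*

*(iii) The expected number of spurious minima with $\mu\in J$ and $\|\boldsymbol g\|\ge cn^{-3/4}$ is at least $e^{cn}$.*

**Remark 1.** The exponent $4/3$ has a simple interpretation. On the $k$ softest directions of $H$, the first two terms of $N^2\nabla^2f$ in (1) have sizes $k^2$ and $t\sqrt k$. The second term dominates up to $k\approx t^{2/3}$. At a minimum, a Gaussian matrix of this size must thus be nearly positive, an event of probability $e^{-ck^2}$. A similar competition produces the negative curvature used in [15].

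## 5 Spurious minima above the stability threshold

The restriction to bulk intervals matters. For $\lambda>2$ the matrix $X-\lambda I$ typically has no small eigenvalues, so the mechanism of Remark 1 is absent. The following consequence is proved in Appendix E.

**Proposition 2.** *Fix $m\ge3$ and $\varepsilon>0$. There are $r_0,c>0$ such that, for the Gaussian tensor (2) and all large $n$, the expected number of spurious minima with $2<\mu<2+\varepsilon$ and $\|\boldsymbol g\|\ge r_0$ is at least $e^{cn}$.*

Thus the expected number of minima with residual of order one changes from exponentially small to exponentially large at the level where power-stable eigenpairs first appear.

## 6 Discussion and summary

For Gaussian tensors, we have shown that spurious minima make up a fixed positive proportion of the expected number of local minima of the residual. Three points deserve comment.

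**Descent methods.** Almost surely all spurious minima are nondegenerate, so each attracts the gradient flow of $f$ from an open set. In a bulk interval, however, stopping at one causes only a small backward error. Any $\boldsymbol x\in S_{n-1}$ is an exact eigenvector of $\mathcal T-m\operatorname{Sym}(\boldsymbol g\otimes\boldsymbol x^{\otimes(m-1)})$, and this perturbation has Frobenius norm $\sqrt m\|\boldsymbol g\|$. By Theorem 2, with high probability this is $O(n^{-3/4})$ at all such minima. We do not estimate attraction regions, so $\kappa$ does not give the failure probability of any algorithm.

**Typical tensors.** Theorem 2(ii) holds with high probability, whereas the other counting results concern expectations. We have not shown that $\mathcal S(\mathbb R)/\mathcal E(\mathbb R)$ converges to $\kappa$ in probability. We also have no closed form for $\kappa$.

**Other ensembles.** The proofs use orthogonal invariance. The simulations in [10] give all distinct entries the same variance, which differs from (2) on entries with repeated indices. Whether $\kappa$ is the same for that model is left open.

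## Appendix A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** For a unit vector $\boldsymbol u\perp\boldsymbol x$, differentiate along the curve $\boldsymbol x\cos s+\boldsymbol u\sin s$. Put $\boldsymbol F=\boldsymbol g+\mu\boldsymbol x$, so that $f=\frac12(\|\boldsymbol F\|^2-\mu^2)$. At $s=0$,
$$
\boldsymbol F'=W\boldsymbol u+(m-1)(\boldsymbol g^T\boldsymbol u)\boldsymbol x,\qquad 
\boldsymbol F''=K(\boldsymbol u,\boldsymbol u,\cdot)+(m-2)(\boldsymbol u^TW\boldsymbol u)\boldsymbol x-(m-1)\boldsymbol F,
$$
while $\mu'=m\boldsymbol g^T\boldsymbol u$ and $\mu''=m\boldsymbol u^TH\boldsymbol u$. Substituting into $f'=\boldsymbol F^T\boldsymbol F'-\mu\mu'$ and $f''=\|\boldsymbol F'\|^2+\boldsymbol F^T\boldsymbol F''-\mu'^2-\mu\mu''$ gives (1). The same formulas show that the covariant derivative of $\boldsymbol g$ is $H$. ∎

**Proof of Proposition 1.** Expanding (2) around a fixed $\boldsymbol x$ shows that $\mu,\boldsymbol g,W,K$ are independent, with the following laws.

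- $\mu$ has variance $m/((m-1)N)$. Denote its density by $p$.
- $\boldsymbol g$ has i.i.d. coordinates of variance $1/((m-1)N)$.
- $W$ is an $N\times N$ GOE matrix of variance $1/N$.
- $K(\boldsymbol u,\boldsymbol u,\boldsymbol u)$ has covariance $6(m-2)(\boldsymbol u^T\boldsymbol u')^3/N$.

In particular, in an orthonormal basis $\boldsymbol e_0,\dots,\boldsymbol e_M$ of $\boldsymbol x^\perp$, the matrix $K(\boldsymbol e_0,\cdot,\cdot)$ has the law of $\sqrt{(m-2)/N}\,(G_{ij})_{0\le i,j\le M}$.

The field $\nabla f$ is not Gaussian. We therefore work on pairs $(\boldsymbol x,\boldsymbol v)$ with $0\ne\boldsymbol v\perp\boldsymbol x$, and use the Gaussian field
$$
Z(\boldsymbol x,\boldsymbol v)=\big(\boldsymbol g(\boldsymbol x)-\boldsymbol v,\ H(\boldsymbol x)\boldsymbol v\big).
$$
Its zeros correspond bijectively to the critical points of $f$ that are not eigenvectors. At a zero, its derivative is
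$$
\begin{pmatrix}H&-I\\ \nabla^2f-H^2&H\end{pmatrix},
$$
whose determinant has absolute value $|\det\nabla^2f|$.

For each $(\boldsymbol x,\boldsymbol v)$, the affine map $\mathcal T\mapsto Z(\boldsymbol x,\boldsymbol v)$ is onto. By Sard's theorem, almost surely all zeros are nondegenerate, so the spurious minima are the zeros with $\nabla^2f\succ0$. The Kac–Rice formula [3, Chapter 6] applies. Here it is the coarea formula on the manifold $\{(\mathcal T,\boldsymbol x,\boldsymbol v):Z=0\}$, so any nonnegative Borel weight is allowed. We must therefore integrate the density of $Z$ at zero, multiplied by the conditional mean of $\det_+\nabla^2f$.

Write $\boldsymbol v=r\boldsymbol e_0$. Given $\mu=\lambda$, the density of $Z$ at zero is
$$
\Big(\frac{(m-1)N}{2\pi}\Big)^{N/2}e^{-(m-1)Nr^2/2}\cdot\frac{1}{\sqrt2\,r^N}\Big(\frac N{2\pi}\Big)^{N/2}e^{-N\lambda^2/4}. \tag{7}
$$
Given also $Z=0$, the matrix $H$ has the law of $0\oplus(X-\lambda I)$. The law of $G$ is invariant under rotations fixing $\boldsymbol e_0$, so we may take $X$ diagonal. With $t=\sqrt{m-2}\,N^{3/2}r$, equation (1) becomes
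$$
N^2\nabla^2f=\operatorname{diag}(0,\xi_1^2,\dots,\xi_M^2)+tG-t\theta\operatorname{diag}\big(\tfrac{3m-2}{m-1},1,\dots,1\big).
$$
Multiplying on both sides by $\operatorname{diag}(t^{-1/2},|\xi_1|^{-1},\dots,|\xi_M|^{-1})$ gives $B=B((t/\xi_j^2)_j,\theta)$. Hence
$$
\det\nolimits_+\nabla^2f=tN^{-2}\det(X-\lambda I)^2\det\nolimits_+B. \tag{8}
$$

Now multiply (7) by the mean of (8) and by $|S_N||S_{N-1}|\,r^{N-1}p(\lambda)\,dr\,d\lambda$. Formula (4) follows from the identities $|S_N||S_{N-1}|=2(2\pi)^N/M!$, $\;t\,dr/r=dt$ and $(m-1)Nr^2=\theta t/N$. ∎

## Appendix B. Auxiliary results on the reweighted GOE

For real $u$ define
$$
D(u)=\Big(\frac{N^M}{M!\sqrt{8\pi N}}\Big)^{1/2}e^{-N(\lambda+u/N)^2/4}\det\big(X-(\lambda+u/N)I\big),
$$
so that $\mathbb ED(0)^2=\sigma_n(\lambda)$. Let $e_l$ be the $l$-th elementary symmetric polynomial, and let $p_l=6(l+1)4^l/(2l+3)!$.

**Lemma 2.**

*(i) For all real $\lambda$ and all $y\ge0$, $\mathbb E\Pi_y\le e^{2y}\,\mathbb E\Pi_0$.*

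*(ii) For all real $\lambda$ and $u$, $\mathbb ED(u)^2+\mathbb ED'(u)^2\le CN$.*

*(iii) Uniformly on bulk intervals, $\sigma_n\sim N\omega^3/(3\pi)$. For $\lambda=0$, $\mathbb E_0e_l(\xi_1^{-2},\dots,\xi_M^{-2})\to p_l$.*

**Proof.** Put $F(a,b)=\mathbb E\det(\sqrt NX-aI)\det(\sqrt NX-bI)$. We use two results of Kösters. By [13, Lemma 2.3], $F(a,b)/M!$ is the coefficient of $z^M$ in
$$
(1-z)^{-2}(1-z^2)^{-1/2}\exp\frac{2abz-(a^2+b^2)z^2}{2(1-z^2)}.
$$
By [13, Proposition 3.1], if $a$ is real, $a/\sqrt M\to\lambda\in(-2,2)$ and $\eta\in\mathbb C$, then
$$
\frac{\sqrt{2\pi}\,e^{-a^2/2}}{M!\,M^{3/2}}F\Big(a+\frac\eta{\sqrt M},a-\frac\eta{\sqrt M}\Big)\longrightarrow\frac43\omega^3\sum_{l\ge0}p_l(-\omega^2\eta^2)^l .
$$
Taking $\eta=0$ gives the first claim in (iii). Taking $a=0$ gives $\mathbb E_0\prod_j(1+\frac NMs\,\xi_j^{-2})\to\sum p_ls^l$ for all $s$. These polynomials have nonnegative coefficients, so the convergence is locally uniform and the coefficients converge. This proves (iii).

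Let $h_k$ be the Hermite polynomials orthonormal for the standard Gaussian law. The generating function and Mehler's formula give
$$
F(a,b)=M!\sum_{k=0}^M(M-k+1)h_k(a)h_k(b). \tag{9}
$$
Equip $\mathbb C^{M+1}$ with the norm $\|\boldsymbol v\|_*^2=\sum(M-k+1)|v_k|^2$. The vector $\boldsymbol h=(h_k)_{k\le M}$ satisfies $\boldsymbol h'=\Lambda\boldsymbol h$, where $(\Lambda\boldsymbol v)_k=\sqrt k\,v_{k-1}$. Since the weights decrease, $\|\Lambda\|_*\le\sqrt N$. Therefore $\|\boldsymbol h(a+iy/\sqrt N)\|_*\le e^y\|\boldsymbol h(a)\|_*$. With $a=\sqrt N\lambda$, this is (i).

For (ii), let $\psi_k(a)=(2\pi)^{-1/4}e^{-a^2/4}h_k(a)$. These functions are orthonormal in $L^2(\mathbb R)$ and satisfy $2\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}$. Every $\psi$ in the span of $\psi_0,\dots,\psi_N$ thus obeys
$$
\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2\le\sqrt{N+1}\,\|\psi\|_2^2.
$$
It follows that $\sum_{k\le N}\psi_k^2\le\sqrt{N+1}$ pointwise, and then $\sum_{k\le M}\psi_k'^2\le N\sqrt{N+1}$. By (9),
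$$
\mathbb ED(u)^2=\frac1{2\sqrt N}\sum_{k\le M}(M-k+1)\,\psi_k\big(\sqrt N\lambda+u/\sqrt N\big)^2 .
$$
The same expression with $\psi_k'^2/N$ in place of $\psi_k^2$ equals $\mathbb ED'(u)^2$. Both are $O(N)$. ∎

Part (i) says that $\mathbb E_0\prod_j(1+y^2/\xi_j^2)\le e^{2y}$. Using Jensen's inequality for the first bound and $y=1$ for the second, we get
$$
\mathbb E_0\sum_j\min(1,y^2/\xi_j^2)\le3y,\qquad \mathbb E_0\sum_j\xi_j^{-2}\le e^2. \tag{10}
$$

**Lemma 3.** *The process $(\zeta_j)$ of Section 4.1 exists. Suppose that $\lambda=\lambda_n\to\lambda_\infty\in(-2,2)$, and put $\omega=\omega(\lambda_\infty)$. Under $\mathbb P_0$, the sequence $(\xi_j^{-2})_j$, padded with zeros, converges in law in $\ell^1$ to $(\omega^2\zeta_j^{-2})_j$, where the $\zeta_j$ are ordered by absolute value.*

**Proof.** Let $\varphi=\exp(-\sum_jh(\omega\xi_j))$, where $h\ge0$ is continuous with compact support. Put $I_\varepsilon=[-\varepsilon/\omega,\varepsilon/\omega]$.

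Consider a GOE matrix of size $M+2$ and variance $1/N$, with its spectrum centered and scaled in the same way as $(\xi_j)$. Condition it to have exactly two points in $I_\varepsilon$, and delete them. By the joint eigenvalue density of the GOE, the mean of $\varphi$ for the remaining points is
$$
\varphi_{n,\varepsilon}=\frac{\mathbb E[\varphi w]}{\mathbb Ew},\qquad 
w=\mathbf 1_{\{\xi_1\notin I_\varepsilon\}}\frac{\iint_{I_\varepsilon^2}|u-v|\,|D(u)D(v)|\,du\,dv}{\iint_{I_\varepsilon^2}|u-v|\,du\,dv}.
$$
Lemma 2(ii) gives $\mathbb E|D(u)D(v)-D(0)^2|\le C\varepsilon N$ on $I_\varepsilon^2$. By (10), $\mathbb P_0(\xi_1\in I_\varepsilon)\le C\varepsilon^2$. Since $\mathbb ED(0)^2\ge cN$, we obtain $\mathbb E|w-D(0)^2|\le C\varepsilon\,\mathbb ED(0)^2$. Thus, for small $\varepsilon$ and uniformly in large $n$,
$$
|\varphi_{n,\varepsilon}-\mathbb E_0\varphi|\le C\varepsilon. \tag{11}
$$

By [17, Theorem 1], which allows a moving center, the unconditioned scaled spectrum multiplied by $\omega$ converges in law to $\mathrm{Sine}_1$. In the limit the conditioning event has a null boundary and positive probability, of order $\varepsilon^3$ [14]. Hence $\varphi_{n,\varepsilon}$ converges to the corresponding conditional mean $\varphi_\varepsilon$ for $\mathrm{Sine}_1$. By (11), the limits $\lim_n\mathbb E_0\varphi$ and $\lim_{\varepsilon\to0}\varphi_\varepsilon$ exist and agree.

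The processes $(\omega\xi_j)$ are tight by (10), and we have shown that their Laplace functionals converge. They therefore converge in law, and their limit is also the limit of the conditioned $\mathrm{Sine}_1$ processes.

Finally, (10) gives $\mathbb E_0\sum_{|\xi_j|>y}\xi_j^{-2}\le3/y$ and $\mathbb P_0(|\xi_1|<\varepsilon)\le e^2\varepsilon^2$. These uniform bounds pass to the limit and upgrade the convergence to $\ell^1$. ∎

**Lemma 4.** *For fixed $y$, the ratio $\Pi_y/\Pi_0$ is uniformly integrable under $\mathbb P_0$, over all $n$ and $\lambda$.*

**Proof.** Let $0<\varepsilon\le1$. On the event $|\xi_1|\ge\varepsilon$ we have $(\Pi_y/\Pi_0)^2\le\Pi_z/\Pi_0$ with $z^2=2y^2+y^4/\varepsilon^2$. By Lemma 2(i), the latter ratio has bounded mean. It therefore suffices to show that
$$
\mathbb E\big[\Pi_y\mathbf 1_{\{|\xi_1|<\varepsilon\}}\big]\le C_y\,\varepsilon\,\mathbb E\Pi_0. \tag{12}
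$$

Let $\tau=\operatorname{tr}X$. Shifting $X$ by $(u/N)I$ shows that, for real $u$ and symmetric $\varphi\ge0$,
$$
\mathbb E\varphi(\boldsymbol\xi)=e^{-u^2M/(4N)}\,\mathbb E\big[e^{u\tau/2}\varphi(\xi_1-u,\dots,\xi_M-u)\big]. \tag{13}
$$
Apply this to the left side of (12) and average over $u\in[0,1]$. If $\nu$ points $\xi_j$ lie in $[-1,2]$, the shifted indicator is nonzero on a set of $u$ of length at most $2\varepsilon\nu$.

Put $\bar y^2=2y^2+4$, and consider the entire function $q(u)=e^{u\tau/4}\prod_j(\xi_j-u-i\bar y)$. For $u\in[0,1]$,
$$
e^{u\tau/2}\prod_j\big((\xi_j-u)^2+y^2\big)\le2^{-\nu}|q(u)|^2 .
$$
The left side of (12) is thus at most $\varepsilon\,\mathbb E\sup_{[0,1]}|q|^2$. By subharmonicity, this supremum is at most the integral of $|q|^2$ over the complex disc $|u|\le2$. On that disc, (13) and Lemma 2(i) give $\mathbb E|q(u)|^2\le e^{1+2(\bar y+2)}\mathbb E\Pi_0$. This proves (12). ∎

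The last lemma shows that reweighting is unlikely to empty a neighborhood of zero. Its proof adapts the loop-equation moment argument of Bourgade, Mody and Pain [4] to $\mathbb P_y$.

**Lemma 5.** *For every bulk interval $J$ there is $\eta>0$ with the following property. If $\lambda\in J$, $y\ge1/\eta$ and $12/\eta\le L\le\eta N$, then*
$$
\mathbb P_y\big(\#\{j:|\xi_j|\le L\}<\omega L/48\big)\le Ce^{-cL^2}.
$$

**Proof.** Under $\mathbb P_y$, the unordered points have density
$$
\varrho\propto\prod_{i<j}|\xi_i-\xi_j|\prod_j(\xi_j^2+y^2)\,e^{-(\xi_j+N\lambda)^2/(4N)}.
$$
For $1/\eta\le\ell\le\eta N$ put $v_j=(\xi_j-i\ell)^{-1}$, $s=\sum v_j$ and $Q=s^2+\lambda s+1$. Then $\sum|v_j|^2=\operatorname{Im}s/\ell$. Using $v_i-v_j=-(\xi_i-\xi_j)v_iv_j$, we find
$$
\frac1\varrho\sum_j\partial_j(v_j\varrho)=-\frac Q2+\frac{1-i\ell s}{2N}-\frac12\sum_jv_j^2+\sum_j\frac{2\xi_jv_j}{\xi_j^2+y^2}.
$$
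The last sum is at most $2|s|/\min(\ell,y)$ in modulus. Hence the right side differs from $-Q/2$ by at most $3\eta(1+|s|)$.

Multiply by $Q^{k-1}\bar Q^k$, where $k=\lfloor\eta\ell^2\rfloor\ge1$, and integrate by parts against $\varrho$. We have $\sum_j|v_j||\partial_jQ|\le|2s+\lambda||s|/\ell^2$ and $(1+|s|)^2\le C(1+|Q|)$. It follows that, for an absolute constant $C_1$,
$$
\mathbb E_y|Q|^{2k}\le C_1\eta\,\big(\mathbb E_y|Q|^{2k}+\mathbb E_y|Q|^{2k-2}\big).
$$
For $C_1\eta\le1/2$, Hölder's inequality now gives $\mathbb E_y|Q|^{2k}\le(2C_1\eta)^k$. If $\eta$ is small enough in terms of $J$, then $|Q|\le\omega^2/2$ outside an event of probability $e^{-k}$.

Since $Q=(s+\lambda/2)^2+\omega^2$ and $\operatorname{Im}s>0$, we have $|\operatorname{Im}s-\omega|\le|Q|/\omega$. Outside that event, therefore,
$$
\frac\omega2\le\sum_j\frac\ell{\xi_j^2+\ell^2}\le\frac{3\omega}2 .
$$
Use this for $\ell=L$ and for $\ell=L/12$. By the upper bound at scale $L$, the points with $|\xi_j|>L$ contribute at most $\omega/4$ to the sum at scale $L/12$. Each remaining point contributes at most $12/L$, so there are at least $\omega L/48$ of them. ∎

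## Appendix C. Proof of Theorem 2

We begin with three properties of $\Psi$. Norms of $\boldsymbol b$ do not include $b_0$.

**Lemma 6.** *Write $B=B(\boldsymbol b,\theta)$.*

*(i) $\Psi(\boldsymbol b,\theta)\le2\,\mathbb P(B\succeq0)^{1/2}\prod_{j\ge1}(1+4b_j)$.*

*(ii) $\Psi$ extends continuously to all nonnegative $\boldsymbol b\in\ell^1$ and $\theta\ge0$.*

*(iii) There is $c_0>0$ such that, if $\|\boldsymbol b\|_\infty\|\boldsymbol b\|_1\le c_0$ and $\theta\|\boldsymbol b\|_\infty\le1/4$, then with $R=1+\theta+\|\boldsymbol b\|_1$,*
$$
\mathbb P\big(\det\nolimits_+B\ge e^{-CR^2}\big)\ge e^{-CR^2}.
$$

**Proof.** By Hadamard's inequality, $\det_+B\le(G_{00})_+\prod_{j\ge1}(1+b_jG_{jj})_+$. Hence
$$
\mathbb E(\det\nolimits_+B)^2\le3\prod_{j\ge1}(1+2b_j^2). \tag{14}
$$
Part (i) follows from the Cauchy–Schwarz inequality.

For (ii), note that $\|\sqrt{\boldsymbol b}-\sqrt{\boldsymbol b'}\|_2^2\le\|\boldsymbol b-\boldsymbol b'\|_1$. Consequently $B-I$, as a random Hilbert–Schmidt operator, is continuous in mean square in $(\boldsymbol b,\theta)$. So is $\sum_j(B_{jj}-1)$. Write
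$$
\det B=\det\nolimits_2(B)\exp\sum_j(B_{jj}-1).
$$
The regularized determinant $\det_2$ is continuous in the Hilbert–Schmidt norm and vanishes when $B$ is singular [16, Chapter 9]. In particular it vanishes on the boundary of $\{B\succeq0\}$. Thus $\det_+B$ is defined for summable $\boldsymbol b$ and is continuous in probability. By (14), its mean is continuous as well.

For (iii), let $V=(\sqrt{b_ib_j}\,G_{ij})_{i,j\ge1}$. Chevet's inequality [18, Section 8.7] gives $\mathbb E\|V\|\le C\sqrt{c_0}$. Moreover, $\mathbb E\|V\|_F^2\le2\|\boldsymbol b\|_1^2$ and $\mathbb E(\operatorname{tr}V)^2\le2c_0$. For small $c_0$, Markov's inequality shows that with probability at least $1/2$,
$$
\|V\|\le\tfrac14,\qquad \|V\|_F\le CR,\qquad |\operatorname{tr}V|\le1,\qquad \sum_{j\ge1}b_jG_{0j}^2\le CR.
$$
On this event the block of $B$ with indices $i,j\ge1$ is $I+Y$, where $Y=V-\theta\operatorname{diag}(\boldsymbol b)$ and $\|Y\|\le1/2$. Hence
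$$
\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2\ge-CR^2.
$$
The Schur complement of this block is at least $G_{00}-CR$. Since $G_{00}$ is independent of the event, the complement exceeds $1$ with conditional probability at least $e^{-CR^2}$. ∎

**Upper bound in Theorem 2(i).** Put $y=2\sqrt t$. Lemmas 6(i) and 2(i) give, for all real $\lambda$ and all $t>0$,
$$
\Phi_n(\lambda,t)\le2\exp\Big(4\sqrt t-\frac{t^2}{2N^2}\Big)\,\mathbb E_y\big[\mathbb P(B\succeq0\mid X)^{1/2}\big]. \tag{15}
$$
This suffices for bounded $t$. Now let $\lambda\in J$, let $t$ be large, and set
$$
L=\varepsilon\min(t^{2/3},N),\qquad k=\lceil\omega L/48\rceil .
$$
Choose the constant $\varepsilon$ so small that Lemma 5 applies and $L^2/t\le\sqrt k$. Outside an event of $\mathbb P_y$-probability $Ce^{-cL^2}$, we have $|\xi_k|\le L$. In that case $B\succeq0$ implies
$$
(G_{ij})_{1\le i,j\le k}\succeq-(L^2/t)I\succeq-\sqrt k\,I.
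$$
The matrix on the left is a GOE matrix of variance $1$. By the semicircle law, its Frobenius distance from $\{Y:Y\succeq-\sqrt kI\}$ has median at least $ck$ for large $k$. By Gaussian concentration, this distance vanishes with probability at most $Ce^{-ck^2}$. Therefore
$$
\Phi_n(\lambda,t)\le C\exp\Big(4\sqrt t-\frac{t^2}{2N^2}-c\min(t^{4/3},N^2)\Big).
$$
For $t\le N^{3/2}$ this gives the claimed bound.

For larger $t$, use $4\sqrt t\le t^2/(4N^2)+CN^{2/3}$ and $cN^2+t^2/(4N^2)\ge\sqrt c\,t$. Together, the two ranges give
$$
\Phi_n(\lambda,t)\le Ce^{-ct}\qquad\text{for all }\lambda\in J,\ t>0. \tag{16}
$$

**Lower bound in Theorem 2(i).** Let $1\le t\le N^{3/2}$, so that $\theta\le2t^{1/3}$. Put $L=at^{2/3}$ for a large constant $a$. By (10), with $\mathbb P_0$-probability at least $1/2$,
$$
\sum_j\min(1,L^2/\xi_j^2)\le6L.
$$
Fix such an $X$, and set $b_j=t/\xi_j^2$ and $\tilde b_j=t/\max(\xi_j^2,L^2)$. Then $\|\tilde{\boldsymbol b}\|_\infty\le t/L^2$ and $\|\tilde{\boldsymbol b}\|_1\le6t/L$. For large $a$, Lemma 6(iii) applies to $\tilde{\boldsymbol b}$ with $R\le Ct^{1/3}$. It provides a set $\mathcal A$ of matrices $G$, of probability at least $e^{-Ct^{2/3}}$, on which $\det_+B(\tilde{\boldsymbol b},\theta)\ge e^{-Ct^{2/3}}$.

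Let $\Delta=\operatorname{diag}(0,\delta_1,\dots,\delta_M)$ with $\delta_j=(L^2-\xi_j^2)_+/t$. The matrix $B(\boldsymbol b,\theta)$ built from $G+\Delta$ equals $SB(\tilde{\boldsymbol b},\theta)S$ built from $G$, where
$$
S=\operatorname{diag}\Big(1,\sqrt{b_1/\tilde b_1},\dots,\sqrt{b_M/\tilde b_M}\Big)\succeq I.
$$
Thus $\det_+B(\boldsymbol b,\theta)\ge e^{-Ct^{2/3}}$ on $\mathcal A+\Delta$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$
\mathbb P(\mathcal A+\Delta)\ge\mathbb P(\mathcal A)^2\,e^{-\sum\delta_j^2/2},\qquad \sum_j\delta_j^2\le6L^5/t^2=6a^5t^{4/3}.
$$
Since also $\theta t/(2N)\le t^{2/3}$, we conclude that $\Phi_n(\lambda,t)\ge e^{-Ct^{4/3}}$.

**Parts (ii) and (iii).** On $J$ we have $cN\le\sigma_n\le CN$ and $0<\Sigma(2)\le\Sigma\le\Sigma(0)$. By (4), part (i) and (16), the expected number of spurious minima with $\mu\in J$ and $t\ge aN^{3/4}$ is at most
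$$
CNe^{N\Sigma(0)}\big(e^{-ca^{4/3}N}+e^{-cN^{3/2}}\big).
$$
For a large constant $a$ and all large $n$, this is below $e^{-n}$. Markov's inequality gives (ii).

For (iii), integrate the lower bound over $aN^{3/4}\le t\le2aN^{3/4}$, now choosing $a$ so small that $C(2a)^{4/3}<\Sigma(2)$. ∎

## Appendix D. Proof of Theorem 1

**Convergence.** Let $\lambda_n\to\lambda\in(-2,2)$ and fix $t$, so that $\theta\to0$. By Lemmas 3 and 6(ii), under $\mathbb P_0$ the variable $\Psi((t/\xi_j^2)_j,\theta)$ converges in law to $\Psi((\omega^2t/\zeta_j^2)_j,0)$. By Lemma 6(i) it is at most $2\Pi_{2\sqrt t}/\Pi_0$, so Lemma 4 makes it uniformly integrable. Hence
$$
\Phi_n(\lambda_n,t)\longrightarrow\Phi(\omega^2t). \tag{17}
$$
The same argument applies if $\theta$ is replaced by zero.

By (16), $\kappa$ is finite and dominated convergence applies in $t$. Since $\sigma_n/\rho_n\to\omega^2/3$ by Lemma 2(iii),
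$$
\frac{\sigma_n(\lambda_n)}{\rho_n(\lambda_n)}\int_A\Phi_n(\lambda_n,t)\,dt\longrightarrow\frac13\int_A\omega^2\Phi(\omega^2t)\,dt .
$$
This holds along every convergent sequence $\lambda_n$. The convergence is therefore uniform on bulk intervals, with a continuous limit.

On a bulk interval $J$, the probability measure proportional to $e^{N\Sigma}\rho_n\,d\lambda$ concentrates at the point of $J$ closest to zero. Comparing (3) and (4) proves (6) for such $J$.

For $J=\mathbb R$, it remains to discard $|\lambda|>1$. This range contributes at most $Cne^{N\Sigma(1)}$ to (3). For all real $\lambda$, Lemma 2(ii) gives $\sigma_n\le CN$, and (15) gives $\int_0^\infty\Phi_n\,dt\le e^{CN^{2/3}}$. The contribution to (4) is thus at most $e^{N\Sigma(1)+CN^{2/3}}$. Both contributions are negligible, because $\Sigma(1)<\Sigma(0)$.

Taking $A=(0,\infty)$ in (6) gives the limit $\kappa$.

**The bound $\kappa>0.3$.** Let $B_k=B((b_1,\dots,b_k),0)$ and $\Psi_k=\mathbb E\det_+B_k$. Put $\alpha=1/\sqrt\pi$. Then $\Psi_0=\sqrt3\,\alpha$ and $\mathbb E(1+b_jG_{jj})_+\le1+\alpha b_j$.

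When $B_{k-1}\succ0$, we have $\det_+B_k\ge\det B_k$. Expand $\det B_k$ along its last row and column, and average over their entries. If $d_i$ is the principal minor of $B_{k-1}$ with index $i$ deleted, this gives
$$
\Psi_k\ge\Psi_{k-1}-b_k\,\mathbb E\Big[\mathbf 1_{\{B_{k-1}\succ0\}}\Big(2d_0+\sum_{1\le i<k}b_id_i\Big)\Big].
$$
Apply Hadamard's inequality to each minor, noting that $B_{k-1}\succ0$ requires $G_{00}>0$. The last expectation is then at most
$$
\prod_{1\le j<k}(1+\alpha b_j)+\sqrt3\,\alpha\sum_{1\le i<k}b_i\prod_{1\le j<k,\ j\ne i}(1+\alpha b_j).
$$
Summing over $k$, we obtain
$$
\Psi(\boldsymbol b,0)\ge\sqrt3\,\alpha-\sum_{l\ge1}\big(1+\sqrt3(l-1)\big)\alpha^{l-1}e_l(\boldsymbol b).
$$

Take $\lambda=0$ and $b_j=t/\xi_j^2$, apply $\mathbb E_0$, and let $n\to\infty$ using (17) and Lemma 2(iii). The limit passes through the sum because Lemma 2(i) gives $\mathbb E_0e_l((\xi_j^{-2})_j)\le e^{2y}y^{-2l}$ for every $y>0$. Thus
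$$
\Phi(t)\ge\sqrt{3/\pi}-\sum_{l\ge1}\big(1+\sqrt3(l-1)\big)\pi^{-(l-1)/2}p_l\,t^l .
$$
Here $p_1=2/5$, $p_2=2/35$ and $p_3=4/945$. From $l=3$ on, consecutive coefficients of the series have ratio below $0.04$. For $0\le t\le1.7$, therefore,
$$
\Phi(t)\ge0.977-0.4\,t-0.089\,t^2-0.007\,t^3 .
$$
The integral of this polynomial over $[0,1.7]$ exceeds $0.92$. Since $\Phi\ge0$, we get $\kappa>0.3$. ∎

## Appendix E. Proof of Proposition 2

Since $\Sigma(2)>0$, we can fix $0<\delta<\varepsilon/2$ such that
$$
\Sigma(\lambda)+2-\lambda^2/2\ge\Sigma(2)/2\qquad\text{on } J=[2+\delta,2+2\delta].
$$
The semicircle law $\nu_{\rm sc}$ satisfies $\int\log(2-s)\,d\nu_{\rm sc}(s)=1/2$. Hence, with probability tending to one, $\|X\|\le2+\delta/2$ and $|\det(X-\lambda I)|\ge e^{N/2}$ for all $\lambda\in J$. On this event, Stirling's formula gives
$$
e^{N\Sigma(\lambda)}D(0)^2\ge cN^{-1}e^{N\Sigma(2)/2}.
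$$

Let $t=\sqrt{m-2}\,N^{3/2}r$ with $r_0\le r\le2r_0$, and put $b_j=t/\xi_j^2$. On the same event $|\xi_j|\ge N\delta/2$ for all $j$. With constants depending on $\delta$,
$$
\|\boldsymbol b\|_\infty\le Cr_0/\sqrt N,\qquad \|\boldsymbol b\|_1+\theta\le Cr_0\sqrt N.
$$
For small $r_0$, Lemma 6(iii) gives $\Psi(\boldsymbol b,\theta)\ge e^{-C(1+r_0^2N)}$. The integrand of (4) therefore satisfies
$$
e^{N\Sigma(\lambda)}\sigma_n\Phi_n=e^{N\Sigma(\lambda)-\theta t/(2N)}\,\mathbb E\big[D(0)^2\Psi(\boldsymbol b,\theta)\big]\ge cN^{-1}e^{N(\Sigma(2)/2-Cr_0^2)}.
$$
Choose $r_0$ with $Cr_0^2<\Sigma(2)/4$, and integrate over $\lambda\in J$ and $r_0\le r\le2r_0$. ∎
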